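\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\pen}{\operatorname{pen}}

\title{Minimax rates for stochastic shape models\\ at every resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic shape model describes a network through regions of constant edge probability. Its minimax rate is known when the $s$ regions are unions of blocks of a $k\times k$ grid and the number of nodes satisfies $n>k^2-s$. In that range the rate is the same as for the block model. We remove the restriction and determine the rate, up to universal constants, for every resolution, number of shapes, number of convex pieces and sparsity level. We then dispense with the grid. For graphons that are $\alpha$-H\"older on shapes of latent dimension $d$, the rate is $n^{-2\alpha/(\alpha+1)}+(\sqrt{\log n}/n)^{1/d}+\log n/n$. A single estimator without tuning parameters attains these rates down to edge probabilities of order $1/n$. The gain over blocks is polynomial: on an example with two shapes its risk is $O(\log n/n)$, while every network histogram has loss at least of order $n^{-2/3}$.
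\end{abstract}

\section{Introduction}

This paper determines how accurately the edge probabilities of a network can be estimated when they are constant, or smooth, on regions that need not be rectangles. \citet{VO} proposed such regions as a description of link communities, under the name \emph{stochastic shape model}. For $s$ shapes assembled from the blocks of a $k\times k$ grid, their Theorem 2.2 gives the minimax rate
\begin{equation}\label{eq:VO}
\frac{s}{n^2}+\frac{\log\max(k,s)}{n},\qquad\text{provided that } n>k^2-s.
\end{equation}
The extension to decorated graphs by \citet{DO} carries the same condition. Since $s\le k^2$, this condition makes \eqref{eq:VO} equivalent to the block model rate $k^2/n^2+\log k/n$ of \citet{GLZ}. It excludes a few shapes on a fine grid, which is the case where shapes could be expected to help.

Block approximations are rate-optimal for H\"older graphons \citep{GLZ}, and they satisfy oracle inequalities in sparse networks as well \citep{KTV}. Discontinuities have been allowed along a rectangular grid \citep{ZLZ}, and under monotonicity assumptions that order the nodes \citep{MPW,JLS}. In image analysis it is classical that approximations adapted to boundaries outperform square bins \citep{KT,Donoho}. There, however, the position of each observation is known. In a network both the boundaries and the positions are unknown.

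We measure the geometry of a shape model by the number $m$ of convex pieces into which its shapes can be cut. Every model on a grid has such a number, so this is a refinement of the model and not an extra assumption. Our first theorem gives the minimax rate for all $n,s,m,k$ and every sparsity level, with matching logarithms. It contains \eqref{eq:VO} as a special case. Our second theorem covers curved and irregular shapes with no grid, and lets the graphon vary smoothly within each shape. It extends the H\"older rate of \citet{GLZ} and \citet[Theorem 2.3]{VO} to discontinuous graphons. For shapes of dimension $d$, it improves the exponent $2/(2d+1)$ given by block approximation to the optimal exponent $1/d$.

Section 2 introduces the models and the two main theorems. Section 3 constructs the estimator and states the bounds behind them. Section 4 compares shapes with network histograms. Proofs are in the appendices.

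\section{Modelling assumptions and main results}

\subsection{Latent variable models}

Let $\cE$ be the set of unordered pairs of distinct nodes in $[n]$. We observe independent variables $A_{ij}\sim\operatorname{Bernoulli}(\theta_{ij})$ for $\{i,j\}\in\cE$. The loss is $n^{-2}\|\hat\theta-\theta\|^2$, where $\|\cdot\|$ is the Euclidean norm on $\mathbb R^{\cE}$. In the graphon model, $\theta_{ij}=f(\xi_i,\xi_j)$ for a symmetric function $f$ and unobserved i.i.d.\ uniform variables $\xi_i$ on $[0,1]$, and expectations are also taken over the $\xi_i$.

For $0<\alpha\le1$, let $\mathcal H(\alpha,M)$ be the set of symmetric $f:[0,1]^2\to[0,1]$ with $|f(p)-f(p')|\le M|p-p'|^\alpha$. The letters $c,C$ denote positive constants whose values may change. We write $a\asymp b$ when $cb\le a\le Cb$.

\subsection{The stochastic shape model and its geometry}

Let $\cT=\{(x,y):0\le x\le y\le1\}$ and $p(x,y)=(x\wedge y,x\vee y)$. An \emph{$m$-tiling} is a partition of $\cT$ into at most $m$ convex sets, called \emph{tiles}. Tiles need not be open or closed.

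\begin{Definition}
The set $\Theta(s,m,k,\rho)$ consists of the arrays $\theta_{ij}=f(p(x_i,x_j))$ such that
\begin{enumerate}
\item the positions $x_1,\dots,x_n\in[0,1]$ take at most $k$ distinct values;
\item $f:\cT\to[0,\rho]$ takes at most $s$ values and is constant on each tile of some $m$-tiling.
\end{enumerate}
The level sets of $f$ are the shapes, and $k$ is the resolution.
\end{Definition}

The positions, tiles and values are all unknown. The model $SSM(s,k)$ of \citet{VO} uses the \emph{regular design}
\begin{equation}\label{eq:design}
x_i=\frac{\lceil k\xi_i\rceil-1/2}{k}.
\end{equation}
Taking each block as a tile places all of $SSM(s,k)$ in $\Theta(s,\binom{k+1}2,k,1)$. At the other extreme, $m=s$ gives $s$ convex regions, each with its own probability. The choice $k=n$ leaves the positions unrestricted. Define
\[
D(m,k,\rho)=m\log\Big(e+\frac{k^2\wedge\rho n^2}{m}\Big)+n\log\big(k\wedge(m+\rho n)\big).
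\]

\begin{Theorem}\label{thm:main}
For all $2\le k\le n$, $2\le s\le m\le\binom{k+1}2$ and $0<\rho\le1$,
\[
\inf_{\hat\theta}\sup_{\theta\in\Theta(s,m,k,\rho)}\frac1{n^2}\E\|\hat\theta-\theta\|^2
\asymp\min\Big\{\rho^2,\ \frac{\rho\,D(m,k,\rho)}{n^2}\Big\},
\]
with universal constants.
\end{Theorem}

The first term of $D$ is the cost of locating the tiles and estimating their values. The second is the cost of locating the nodes. Three cases help to read the formula.

\emph{Unrestricted shapes.} For $m=\binom{k+1}2$ and $\rho=1$, the rate is $k^2/n^2+\log k/n$ for every $s\ge2$. This recovers \eqref{eq:VO}, and shows that its formula is correct exactly when $k^2=O(s+n\log k)$. This case is implicit in \citet{GLZ}, whose lower bounds use two-valued matrices. A small number of shapes thus gives no gain in rate by itself.

\emph{Convex shapes.} For $m=s$ and $\rho=1$, the rate is
\[
\frac{s\log(e+k^2/s)}{n^2}+\frac{\log k}{n}.
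\]
Up to $n$ convex shapes can therefore be estimated at rate $\log n/n$ at full resolution $k=n$, where the block model rate is constant.

\emph{Sparse networks.} For fixed $m$, $k=n$ and $\rho\ge1/n$, the rate is $\rho\log(2+\rho n)/n$. The logarithm of the number of blocks in the rate of \citet{KTV} is replaced by the logarithm of the degree.

\medskip
The general definition of \citet[Definition 2.1]{VO} allows regions of any form. We encode them by a symmetric Borel map $u:[0,1]^2\to[s]$. Some regularity is needed, because two unrestricted shapes already give constant risk. We use the neighbourhood distance, as in \citet{LS},
\[
\gamma_u(x,x')=\int_0^1\I\{u(x,y)\ne u(x',y)\}\,dy .
\]

\begin{Definition}
Let $d\ge1$. The map $u$ has dimension at most $d$, with constant $B$, if for every $l$ any $l$ points of $[0,1]$ can be listed as $x_1,\dots,x_l$ so that
\begin{equation}\label{eq:path}
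\sum_{a<l}\gamma_u(x_a,x_{a+1})\le B\,l^{1-1/d}.
\end{equation}
The class $\cF(s,d,B,\alpha,M)$ consists of the graphons $f(x,y)=f_{u(x,y)}(x,y)$ with $u$ as above and $f_1,\dots,f_s\in\mathcal H(\alpha,M)$.
\end{Definition}

If $u(\cdot,y)$ changes value at most $B$ times on average over $y$, the increasing order gives \eqref{eq:path} with $d=1$. This covers shapes bounded by finitely many curves of finite length.

For $d>1$, it is enough that $O(\varepsilon^{-d})$ balls of $\gamma_u$-radius $\varepsilon$ cover $[0,1]$. Indeed, two of any $l$ points are then within $O(l^{-1/d})$ of each other. Remove one, order the rest recursively, and reinsert it beside the other. By the packing bound of \citet{Haussler}, this covers two shapes whose sections form a class of VC dimension $d$. It also covers latent positions in $[0,1]^d$ for which $\gamma_u$ is Lipschitz, after identifying the cube with $[0,1]$ as a probability space.

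\begin{Theorem}\label{thm:smooth}
Fix $s\ge2$, $d\ge1$, $B\ge2$, $0<\alpha\le1$ and $M>0$. As $n\to\infty$,
\begin{equation}\label{eq:smooth}
\inf_{\hat\theta}\sup_{f\in\cF(s,d,B,\alpha,M)}\frac1{n^2}\E\|\hat\theta-\theta\|^2
\asymp n^{-2\alpha/(\alpha+1)}+\Big(\frac{\sqrt{\log n}}{n}\Big)^{1/d}+\frac{\log n}{n}.
\end{equation}
For $M=0$, that is, for graphons constant on each shape, the same holds without the first term and with constants independent of $s$.
\end{Theorem}

Jumps along unknown curves of finite length therefore leave the H\"older rate unchanged. More generally, that rate persists exactly when $d=1$ or $d<(1+\alpha)/(2\alpha)$.

\section{Estimation and performance}

\subsection{Methodology}

For a partition $w$ of $\cE$, let $|w|$ be its number of classes. For an array $\eta$, let $\bar\eta_w$ be the array obtained by averaging $\eta$ within each class. A tiling and a vector of positions \emph{induce} a partition of $\cE$, in which $\{i,j\}$ is classified by the tile containing $p(x_i,x_j)$. Let $\cR=\{1,\frac12,\frac14,\dots\}\cap[1/n,1]$ be a grid of sparsity levels. The main geometric step is that a short list of partitions serves for all tilings and all positions.

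\begin{Lemma}\label{lem:family}
Let $2\le m\le n^2$, $2\le k\le n$ and $r\in\cR$. There is a family $\cW(m,k,r)$ of partitions of $\cE$, each with at most $m$ classes, such that
\[
\log|\cW(m,k,r)|\le CD(m,k,r),\qquad
\min_{w\in\cW(m,k,r)}\|\theta-\bar\theta_w\|^2\le CrD(m,k,r)
\]
for all $\theta\in\Theta(m,m,k,r)$. Here $C$ is universal. The family $\cW(m,k,1)$ contains every partition induced by an $m$-tiling at resolution $k$.
\end{Lemma}

To allow variation within shapes, we add families $\cW^+(m,k,s,l)$ for $s,l\in[n]$. A member is obtained by merging the classes of some $w\in\cW(m,k,1)$ into at most $s$ shapes, and intersecting these with the blocks of a node labelling $[n]\to[l]$. It has at most $sl^2$ classes, and
\begin{equation}\label{eq:plus}
\log|\cW^+(m,k,s,l)|\le CD(m,k,1)+m\log s+n\log l\le C(m+n)\log n.
\end{equation}
There are at most $n^6$ families of the two kinds. For $w$ in their union $\cW$, let $L(w)$ be $6\log n$ plus the logarithm of the size of the smallest family containing $w$. Then $\sum_{w\in\cW}e^{-L(w)}\le1$.

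Let $\cG(w,r)$ be the set of arrays that are constant on each class of $w$, with value in $[0,r]\cap\sqrt{r/\nu}\,\mathbb Z$ on a class of size $\nu$. Our estimator $\hat\theta^\star$ is the array $\tau$ in a minimiser of
\[
\|A-\tau\|^2+\pen(w,r),\qquad \pen(w,r)=32r\big(L(w)+4|w|\big),
\]
over $w\in\cW$, $r\in\cR$ and $\tau\in\cG(w,r)$. It consists of truncated and rounded shape averages, and it depends only on $A$. The construction follows the model selection principle of \citet{BBM}. The factor $r$ in the penalty lets the data select the sparsity level too.

\begin{Proposition}\label{prop:oracle}
There is a universal $C$ such that, for all $\rho\in[1/n,1]$ and $\theta\in[0,\rho]^{\cE}$,
\[
\E\|\hat\theta^\star-\theta\|^2\le C\min_{w\in\cW}\Big\{\|\theta-\bar\theta_w\|^2+\rho\big(|w|+L(w)+n\big)\Big\}.
\]
\end{Proposition}

\subsection{Rates of convergence}

\emph{An upper bound at every resolution.} Lemma \ref{lem:family} and Proposition \ref{prop:oracle} give the following result.

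\begin{Theorem}\label{thm:upper}
For the parameters of Theorem \ref{thm:main} with $\rho\ge1/n$, and all $\theta\in\Theta(s,m,k,\rho)$,
\[
\E\|\hat\theta^\star-\theta\|^2\le C\min\{\rho^2n^2,\rho D(m,k,\rho)\}.
\]
\end{Theorem}

For $\rho<1/n$ the zero estimator satisfies the same bound, since $D\ge n\log2$.

\medskip
\emph{A matching lower bound.} Neither many values nor irregular positions are needed to make the problem hard.

\begin{Theorem}\label{thm:lower}
For the parameters of Theorem \ref{thm:main} and every estimator $\hat\theta$, there is a function $f:\cT\to[0,\rho]$ with at most two values, constant on the tiles of an $m$-tiling, such that under the regular design \eqref{eq:design}
\[
\E\|\hat\theta-\theta\|^2\ge c\min\{\rho^2n^2,\rho D(m,k,\rho)\}.
\]
\end{Theorem}

The constants in both theorems are universal, so Theorem \ref{thm:main} follows. The lower bound uses three constructions. A thin diagonal band and a matrix with well separated rows account for the cost of locating the nodes. Small scattered cells account for the cost of locating the tiles.

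\medskip
\emph{Piecewise smooth graphons.} Convex tiles on a single latent axis also approximate shapes of higher dimension, once the nodes are suitably grouped and ordered. Ordering rows along a path with few changes goes back to \citet{CW}, and \citet{AMY} used it to count graphs of bounded VC dimension. We combine it with a balanced grouping of about $\sqrt{\log n}$ nodes at a time, which gives the sharp power of the logarithm.

\begin{Lemma}\label{lem:approx}
Let $u$ satisfy \eqref{eq:path} and let $n$ be large. Let $h$ be the power of two in $[\sqrt{\log n},2\sqrt{\log n})$ and put $k=\lfloor n/h\rfloor$. There is an integer $m\le C(k^{2-1/d}+n)$ with the following property. With probability at least $1-n^{-2}$, the array $U_{ij}=u(\xi_i,\xi_j)$ differs in at most
\[
C(n^2k^{-1/d}+n\log n)
\]
entries from an array $\tilde U\in[s]^{\cE}$ that is constant on the classes of a member of $\cW(m,k,1)$. The constants depend only on $d$ and $B$.
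\end{Lemma}

Appendix C deduces that $\hat\theta^\star$ attains the rates of Theorem \ref{thm:smooth}, and proves the matching lower bounds.

\section{Comparison with block approximation}

Approximating shapes of dimension $d$ by $k$ blocks has a bias of order up to $k^{-1/d}$. The oracle inequality of \citet{KTV} adds $k^2/n^2+\log k/n$, so the best bound obtained this way is $n^{-2/(2d+1)}$. For $d=1$ we show that the loss is real. No network histogram \citep{OW} avoids it, even if its groups are chosen with knowledge of $\theta$.

\begin{Proposition}\label{prop:hist}
Let $\theta_{ij}=\frac14+\frac12\I\{i+j\le n\}$. With probability tending to one,
\[
n^{-2}\|\bar A_w-\theta\|^2\ge cn^{-2/3}
\]
simultaneously for all partitions $w$ of $\cE$ into the blocks of a partition of the nodes.
\end{Proposition}

This array lies in $\Theta(2,2,n,1)$, with $x_i=i/n$. Hence $\hat\theta^\star$ has risk $O(\log n/n)$ on it.

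Our estimator is an exhaustive search, and we make no claim that it can be computed efficiently. \citet{LG} give low-degree evidence that the minimax rate is out of reach in polynomial time for the planted partition model with many groups. That model needs only two tiles, namely $\{y-x<1/k\}$ and its complement.

\section{Conclusion}

We have obtained the minimax rate of the stochastic shape model with no condition linking the resolution to the number of nodes. The rate is governed by the geometry of the shapes, and the number of distinct probabilities plays no role once it is at least two. When the geometry is simple, averaging over shapes improves on averaging over blocks by a power of $n$. The same estimator is optimal for piecewise H\"older graphons in every latent dimension. The best rates attainable in polynomial time over these classes remain to be determined.

\appendix

\section{Auxiliary results and oracle inequality}

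\subsection{Auxiliary results}

We use two published counting theorems.
\begin{itemize}
\item[(F1)] A set of $q$ points in general position in the plane supports at most $C^q$ crossing-free straight-line graphs, with $C$ universal \citep{ACNS}.
\item[(F2)] For $q\ge k\ge2$, any $q$ real polynomials of degree at most two in $k$ variables realise at most $(100q/k)^k$ sign vectors in $\{-1,0,1\}^q$. This is a form of Warren's theorem \citep[Theorem 6.2.1]{Mat}.
\end{itemize}

Call a partition of a finite planar set \emph{separable} if its classes have pairwise disjoint convex hulls. \citet{AO} count such partitions for a fixed number of classes, and \citet{SW} count them for an unrestricted number. We need a bound uniform in the number of classes. Like the latter authors, we use a vertical decomposition.

\begin{Lemma}\label{lem:count}
A set $P$ of $q$ points in the plane has at most $\exp\{Cm\log(e+q/m)\}$ separable partitions with at most $m$ classes.
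\end{Lemma}

\begin{proof}
A small perturbation keeps all separable partitions separable. We may thus assume that no three points are collinear and that all abscissae are distinct. The \emph{spine} of a class is the segment joining its leftmost and rightmost points, and is a point for a singleton. Spines are pairwise disjoint. Their set of endpoints $V$ can be chosen in
\[
\sum_{j\le2m}\binom qj\le\exp\{Cm\log(e+q/m)\}
\]
ways. Given $V$, there are at most $C^{2m}$ systems of spines by (F1).

Fix the spines. From each point of $V$, draw vertical rays up and down until they meet another spine. This cuts the plane into at most $3m+1$ open trapezoids, possibly unbounded: in a sweep from left to right, a left endpoint starts two new trapezoids, and a right endpoint or singleton starts one. All points of a trapezoid have the same first spine above them, if any, and the same first spine below them. Each point of $P\setminus V$ lies in a trapezoid.

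The vertical segment from such a point to its own spine lies in the hull of its class, so it meets no other spine. The point therefore belongs to the class immediately above or immediately below its trapezoid. These two classes are separated by a line. Lines cut at most $(1+q_j)^2$ subsets from the $q_j$ points in trapezoid $j$. By the inequality of arithmetic and geometric means, the number of ways to complete the partition is at most
\[
\prod_j(1+q_j)^2\le\Big(1+\frac q{3m+1}\Big)^{2(3m+1)}.\qedhere
\]
\end{proof}

All our lower bounds use the following form of Fano's inequality.

\begin{Lemma}\label{lem:fano}
Let $G\ge2$, and let $v_1,\dots,v_G$ be vectors with entries in $[\rho/2,3\rho/4]$ such that
\[
\Delta\le\|v_a-v_b\|^2\le\rho\log G/64\qquad(a\ne b).
\]
Draw $a$ uniformly from $[G]$ and observe independent Bernoulli variables with mean vector $v_a$. Then every estimator satisfies $\E\|\hat v-v_a\|^2\ge\Delta/16$.
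\end{Lemma}

\begin{proof}
The Bernoulli divergence satisfies $\operatorname{kl}(x,y)\le(x-y)^2/(y(1-y))$. Hence the laws $P_a$ of the observations satisfy $\operatorname{KL}(P_a,P_1)\le8\|v_a-v_1\|^2/\rho\le\frac18\log G$. Let $\pi$ be the probability that the candidate nearest to $\hat v$ is correct. If the data were drawn from $P_1$ independently of $a$, this probability would be $1/G$. Data processing gives $\operatorname{kl}(\pi,1/G)\le\frac18\log G$.

Now $\operatorname{kl}(\frac34,\frac12)>0.13>\frac18\log2$, and $\operatorname{kl}(\frac34,\frac1G)\ge\frac34\log G-0.57>\frac18\log G$ for $G\ge3$. Thus $\pi<3/4$. When the nearest candidate is wrong, the squared error is at least $\Delta/4$.
\end{proof}

\subsection{Oracle inequality}

\begin{proof}[Proof of Proposition \ref{prop:oracle}]
Put $Z=A-\theta$. The selected level $r$ may be smaller than $\rho$, so we truncate $\theta$ at $r$. For $\tau\in\cG(w,r)$, write
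\[
\tau-\theta=v-(\theta-r)_+,\qquad v=\tau-(\theta\wedge r).
\]
For each $e\in\cE$ we have $|v_e|\le r$ and
\begin{equation}\label{eq:var}
\theta_ev_e^2\le r(\tau_e-\theta_e)^2.
\end{equation}
This is immediate if $\theta_e\le r$. Otherwise it follows from $|v_e|=r-\tau_e\le(r/\theta_e)(\theta_e-\tau_e)$. Set
\[
X(w,r,\tau)=2\langle Z,v\rangle-\tfrac14\|\tau-\theta\|^2-\pen(w,r).
\]
Since $\E\exp(aZ_e)\le\exp(\theta_ea^2)$ for $|a|\le1$, inequality \eqref{eq:var} gives
\[
\E\exp\frac{X(w,r,\tau)}{32r}\le\exp\Big\{-\frac{\|\tau-\theta\|^2}{256r}-L(w)-4|w|\Big\}.
\]
On a class of size $\nu$, the value of $\tau$ is $j\sqrt{r/\nu}$ for an integer $j$. This class contributes at least $r(j-a)^2$ to $\|\tau-\theta\|^2$, where $a\sqrt{r/\nu}$ is the average of $\theta$ on it. Moreover,
\[
\sum_{j\in\mathbb Z}\exp\{-(j-a)^2/256\}\le1+16\sqrt\pi<\exp(4).
\]
For fixed $r$, the exponential moments therefore sum to at most one over $w$ and $\tau$. Using $x_+\le\exp(x)$, we get $\E\max X_+\le\sum_{r\in\cR}32r\le64$.

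Let $b_r$ be the unit vector in the direction of $(\theta-r)_+$, or zero if this array vanishes. Since $\tau\le r$, we have $\|(\theta-r)_+\|\le\|\tau-\theta\|$, and so
\[
-2\langle Z,(\theta-r)_+\rangle\le\tfrac14\|\tau-\theta\|^2+4\langle Z,b_r\rangle^2.
\]
Consequently, for all candidates at once,
\[
2\langle Z,\tau-\theta\rangle-\pen(w,r)\le\tfrac12\|\tau-\theta\|^2+Y,\qquad
Y=\max X_++4\sum_{r\in\cR}\langle Z,b_r\rangle^2,
\]
and $\E Y\le64+4\rho|\cR|\le68\rho n$. Apply this to the minimiser, and compare its criterion with that of a fixed candidate $(w,r,\tau)$. Since $\E\langle Z,\tau-\theta\rangle=0$, we obtain
\[
\tfrac12\E\|\hat\theta^\star-\theta\|^2\le\|\tau-\theta\|^2+\pen(w,r)+68\rho n.
\]
Choose $r\in\cR\cap[\rho,2\rho)$, and let $\tau$ be $\bar\theta_w$ rounded down to $\cG(w,r)$. By orthogonality, $\|\tau-\theta\|^2\le\|\bar\theta_w-\theta\|^2+r|w|$, which completes the proof.
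\end{proof}

\section{Stochastic shape approximation}

\subsection{Upper bound}

\begin{proof}[Proof of Lemma \ref{lem:family}]
\emph{Reducing the resolution.} Let $k'=k\wedge\lceil mrn\rceil$. Then $k'\ge2$ and $\log k'\le2\log(k\wedge(m+rn))$. If $k'=k$, leave the positions unchanged. Otherwise sort the nodes by position and cut the list into $k'$ consecutive groups of size at most $2n/k'$. Move each node $i$ to the position $x_i'$ of the first node in its group.

For fixed $y$, the path $x\mapsto p(x,y)$ consists of two segments. By convexity it changes tile at most $2m$ times. Hence $p(x_i,y)$ and $p(x_i',y)$ lie in different tiles for at most $4mn/k'$ nodes $i$. Moving the two endpoints of each pair in turn, we change at most $8mn^2/k'\le8n/r$ entries of $\theta$. The squared error is at most $8rn$.

\emph{Listing the positions.} Positions at resolution $k'$ have the form $x_i=y_{z(i)}$, with $y_1<\dots<y_{k'}$ and $z:[n]\to[k']$. Consider the points $(y_a,y_b)$, $a\le b$. Any tiling partitions them separably.

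The hulls of two disjoint finite planar sets meet exactly when a point of one lies in a segment or triangle spanned by the other, or when two segments, one from each set, cross. These events are determined by the orientations of triples and, for collinear triples, by the order of the coordinates. That order is fixed by the indices. The orientations are the signs of at most $(k')^6$ polynomials of degree at most two in $y_1,\dots,y_{k'}$. By (F2) there are at most $\exp(Ck'\log k')$ sign vectors.

Keep one vector $y$ for each sign vector that occurs, and combine it with every $z$. This gives a list of at most $\exp(Cn\log k')$ position vectors. For a listed $x$, call a partition of $\cE$ \emph{admissible} if it comes from a separable partition of the points $p(x_i,x_j)$ with at most $m$ classes. Every partition induced by an $m$-tiling at resolution $k'$ is admissible for some listed $x$.

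\emph{Listing the partitions.} If $k^2\le rn^2$, keep all admissible partitions. By Lemma \ref{lem:count}, there are at most $\exp\{Cm\log(e+k^2/m)\}$ for each listed $x$. This proves the lemma in that case. It includes $r=1$, for which $k'=k$.

If $k^2>rn^2$, we thin the list by the sampling argument of \citet{Dudley}. Fix a listed $x$, and put $b=\lceil\sqrt{rn^2/m}\rceil$ and $q=\lceil rn^2\rceil$. Let $\mathcal Q$ be the set of arrays with values in $\{0,r/b,\dots,r\}$ that are constant on the classes of an admissible partition. Rounding to these values costs a squared error of at most $n^2r^2/b^2\le rm$. By Lemma \ref{lem:count}, the number of restrictions of $\mathcal Q$ to any $q$ entries is at most
\[
(b+1)^m\exp\{Cm\log(e+q/m)\}\le e^H,\qquad H=C'm\log(e+rn^2/m).
\]
Take a maximal subset $\mathcal Q_0\subset\mathcal Q$ whose members pairwise differ in more than $2H/r$ entries. Suppose it contains $\lfloor e^H\rfloor+1$ members. These form at most $e^{2H}$ pairs. Since $|\cE|\le n^2/2$, each pair agrees on $q$ independent uniform entries with probability at most $e^{-4H}$. Some choice of $q$ entries then distinguishes all these members, a contradiction. Thus $|\mathcal Q_0|\le e^H$.

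By maximality, each member of $\mathcal Q$ is within squared distance $2rH$ of $\mathcal Q_0$. Keep one underlying partition for each member of $\mathcal Q_0$ and each listed $x$. The resulting family has the required size. Every $\theta$ is within squared distance $3(8rn+rm+2rH)$ of an array constant on the classes of a retained $w$, and $\bar\theta_w$ is at least as close.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $r\in\cR\cap[\rho,2\rho)$. Then $\theta\in\Theta(m,m,k,r)$ and $D(m,k,r)\le2D(m,k,\rho)$. The partition given by Lemma \ref{lem:family} has $|w|+L(w)+n\le CD(m,k,\rho)$. Proposition \ref{prop:oracle} thus bounds the risk by $C\rho D(m,k,\rho)$. Using any $w\in\cW(2,2,1)$ instead gives the bound $C(\rho^2n^2+\rho n)\le2C\rho^2n^2$.
\end{proof}

\subsection{Lower bound}

We bound Bayes risks from below, one set of entries at a time. For each set we reveal side information, which can only reduce the Bayes risk. Given that information, the law of the observations outside the set will not depend on the remaining unknown, so Lemma \ref{lem:fano} applies conditionally.

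The first construction is used for both main theorems. Let $J\ge1$ and $t\ge2$ be integers, and let $I_1,\dots,I_{2Jt}\subset[0,1]$ be consecutive intervals of length $\lambda$ starting at zero. Group the \emph{cells} $I_a\times I_b$, $a\le Jt<b$, into $J^2$ squares of $t\times t$ cells. In each square select one cell, uniformly and independently. Let $f=\rho/2+\delta$ on the selected cells and their mirror images, and $f=\rho/2$ elsewhere.

Each square splits into at most five rectangles on which $f$ is constant. With $a_0=Jt\lambda$, the rest of $\cT$ consists of the convex sets $\{y\le a_0\}$, $\{x>a_0\}$ and $\{x\le a_0,\,y>2a_0\}$. So $5J^2+3$ tiles suffice.

\begin{Lemma}\label{lem:cells}
Put $h=n\lambda$. Suppose that $h\ge200$ and $\rho h^2\ge\log t$, and take $\delta^2=\rho\log t/(512h^2)$. Under this prior on $f$, every estimator satisfies $\E\|\hat\theta-\theta\|^2\ge c\rho J^2\log t$.
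\end{Lemma}

\begin{proof}
We have $\delta\le\rho/4$. Call a cell \emph{good} if each of its two intervals contains between $h/2$ and $2h$ of the $\xi_i$. By Chebyshev's inequality, a cell fails to be good with probability at most $8/h\le1/25$.

Fix a square. By Markov's inequality and independence, with probability at least $1/4$ at least half of its cells are good and the selected cell is one of them. Reveal $\xi$, the selections in the other squares, and whether the selected cell is good. On this event there remain $G\ge t^2/2\ge t$ equally likely candidates. Their squared distances lie between $\delta^2h^2/2$ and $8\delta^2h^2=\rho\log t/64$. Lemma \ref{lem:fano} gives a risk of at least $c\rho\log t$ on the entries in the square. Summing over squares proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For $n$ below any fixed constant, Lemma \ref{lem:fano} applied to the constant arrays $\rho/2$ and $\rho/2+c\rho$ gives the result. We therefore assume that $n$ is large.

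\emph{A diagonal band.} Let $g=2\vee\lfloor\sqrt{k\wedge\rho n}\rfloor$, so that $g\le k\wedge\sqrt n$. Let $2t-1$ be the largest odd integer not exceeding $k/g$. Then $t>k/(3g)$. With $z_i=\lceil k\xi_i\rceil$, set
\[
\theta_{ij}=\frac\rho2+\delta\,\I\{|z_i-z_j|<t\},\qquad
\delta^2=\min\Big\{\frac{\rho^2}{16},\frac{\rho g\log g}{256n}\Big\}.
\]
This uses the two tiles $\{y-x<t/k\}$ and $\{y-x\ge t/k\}$. For $a\in[k]$, the window $\{b\in[k]:|a-b|<t\}$ has between $k/(3g)$ and $k/g$ elements.

Fix a node $i$. By Chernoff's inequality and a union bound, with probability at least $1/2$ every window contains between $n/(6g)$ and $2n/g$ of the labels $z_j$, $j\ne i$. Reveal these labels and the residue of $z_i$ modulo $2t-1$. At least $g$ equally likely values of $z_i$ remain, and their windows are disjoint. The corresponding rows of $\theta$ have squared distances between $\delta^2n/(3g)$ and $4\delta^2n/g$. By Lemma \ref{lem:fano}, the risk on row $i$ is at least $c\delta^2n/g$. Each entry lies in two rows, so the total risk is at least $c\min\{\rho^2n^2/g,\rho n\log g\}$.

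If $\rho n<1$, then $g=2$ and the theorem is proved. Assume from now on that $\rho n\ge1$. Then $g\log g\le4\rho n$, and the bound becomes
\begin{equation}\label{eq:L1}
c\rho n\log\big(k\wedge(2+\rho n)\big).
\end{equation}

\emph{Separated rows.} We next prove the lower bound
\begin{equation}\label{eq:L2}
c\min\{\rho^2n^2,\rho n\log(k\wedge m)\},
\end{equation}
by a variant of the construction of \citet{GLZ}. Let now $g=\lfloor\sqrt{k\wedge m}\rfloor$. If $g$ is below a fixed constant, \eqref{eq:L1} suffices. Otherwise there is a symmetric $Q\in\{0,1\}^{g\times g}$ whose rows pairwise differ in at least $g/4$ places. Indeed, for two rows of a uniformly random symmetric matrix, apply Hoeffding's inequality to the other $g-2$ columns, and then take a union bound.

Take consecutive intervals $I_1,\dots,I_g$ of length $\lambda=\lfloor k/g\rfloor/k\ge1/(2g)$ starting at zero. They are unions of blocks. Let $f=\rho/2+\delta Q_{ab}$ on $I_a\times I_b$ and $f=\rho/2$ elsewhere, with $\delta^2=\min\{\rho^2/16,\rho\log g/(64n)\}$. This needs at most $\binom{g+1}2+1\le m$ tiles.

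Fix $i$. With probability at least $1/4$, the point $\xi_i$ lies in $\bigcup_aI_a$ and each interval contains at least $n/(4g)$ other nodes. Reveal the other positions and whether $\xi_i\in\bigcup_aI_a$. On this event, row $i$ has $g$ equally likely values, at squared distances between $\delta^2n/16$ and $\delta^2n$. Lemma \ref{lem:fano} and summation over $i$ give \eqref{eq:L2}.

\emph{Scattered cells.} Put $K^2=k^2\wedge\rho n^2$ and $\mu=m\wedge K^2$. We prove the lower bound
\begin{equation}\label{eq:L3}
c\rho\mu\log(e+K^2/\mu).
\end{equation}
If $\mu<3600^2$, it follows from \eqref{eq:L1}. Otherwise set
\[
J=\Big\lfloor\frac{\sqrt\mu}{3600}\Big\rfloor,\qquad
t=\big\lceil2(K^2/\mu)^{1/4}\big\rceil,\qquad
\lambda=\frac1k\Big\lfloor\frac k{2Jt}\Big\rfloor.
\]
Then $5J^2+3\le m$ and $2Jt\le Jt^2\le K/400\le k$. The intervals are unions of blocks, and
\[
n\lambda\ge\frac n{4Jt}\ge\frac{100tn}{K}\ge\frac{100t}{\sqrt\rho}.
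\]
Lemma \ref{lem:cells} applies and gives \eqref{eq:L3}.

If $m>K^2$, then $K^2=\rho n^2$ because $m\le k^2$, and \eqref{eq:L3} is at least $c\rho^2n^2$. If $m\le K^2$, then \eqref{eq:L3} gives the first term of $\rho D$. In that case, since
\[
\log(k\wedge(m+\rho n))\le\log(k\wedge m)+\log(k\wedge(2+\rho n)),
\]
the largest of \eqref{eq:L1}, \eqref{eq:L2} and \eqref{eq:L3} is at least $c\min\{\rho^2n^2,\rho D\}$.
\end{proof}

\subsection{Network histograms}

\begin{proof}[Proof of Proposition \ref{prop:hist}]
Let $Z=A-\theta$, and let the node groups have sizes $\nu_1,\dots,\nu_l\ge1$. By orthogonality,
\[
\|\bar A_w-\theta\|^2=\|\bar\theta_w-\theta\|^2+\|\bar Z_w\|^2.
\]
In group $a$, sort the nodes and pair each of the first $\lfloor\nu_a/2\rfloor$ with the node $\lfloor\nu_a/2\rfloor$ places later. For paired nodes $i,i'$, there are at least $\lfloor\nu_a/2\rfloor-2$ nodes $j\notin\{i,i'\}$ with $|\theta_{ij}-\theta_{i'j}|=1/2$. The array $\bar\theta_w$ takes the same value on these two entries, so their squared errors add up to at least $1/8$. Each entry is counted at most twice. Hence
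\[
\|\bar\theta_w-\theta\|^2\ge\frac1{16}\sum_a\lfloor\nu_a/2\rfloor\big(\lfloor\nu_a/2\rfloor-2\big)\ge\frac{n^2}{64l}-n.
\]
This settles the case $l\le n^{2/3}$.

For $l>n^{2/3}$, use $\|\bar Z_w\|^2\ge\sum_{a<b}S_{ab}^2/(\nu_a\nu_b)$, where $S_{ab}$ is the sum of $Z$ over block $(a,b)$. For a fixed partition these terms are independent, with mean $3/16$ and uniformly bounded second moment. By the Paley--Zygmund inequality, each exceeds $3/32$ with probability bounded away from zero. By Hoeffding's inequality, their sum is at least $cl^2$ except with probability $e^{-cl^2}$. There are at most $l^n$ partitions with $l$ groups, and $\sum_{n^{2/3}<l\le n}l^ne^{-cl^2}\to0$.
\end{proof}

\section{Graphon estimation through general shapes}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
Define $U_{ij}=u(\xi_i,\xi_j)$ also for $i=j$, and let $H(i,i')=\#\{j\in[n]:U_{ij}\ne U_{i'j}\}$. Given $\xi_i$ and $\xi_{i'}$, the contribution of $j\notin\{i,i'\}$ is binomial with success probability $\gamma_u(\xi_i,\xi_{i'})$. A binomial variable with mean $\mu$ exceeds $2\mu+x$ with probability at most $e^{-x}$. Thus, with probability at least $1-n^{-2}$,
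\begin{equation}\label{eq:H}
H(i,i')\le2n\gamma_u(\xi_i,\xi_{i'})+7\log n\qquad\text{for all }i,i'.
\end{equation}
Fix $\xi$ in this event.

\emph{Grouping.} Start with the first $kh$ nodes as singleton groups, each its own leader. When there are $l>k$ groups, order their leaders as in \eqref{eq:path}. Merge the first group with the second, the third with the fourth, and so on, keeping one leader from each pair. The sum of the $\gamma_u$-distances from nodes to their leaders grows by at most $(n/l)Bl^{1-1/d}$. We do this for $l=kh,kh/2,\dots,2k$. The result is $k$ groups of size exactly $h$, with total distance at most $Cnk^{-1/d}$.

Number the final leaders $i_1,\dots,i_k$ as in \eqref{eq:path}, and let $z(i)$ be the group of node $i$. By \eqref{eq:H},
\begin{align*}
S&:=\sum_{i\le kh}H(i,i_{z(i)})\le C(n^2k^{-1/d}+n\log n),\\
V&:=\sum_{a<k}H(i_a,i_{a+1})\le C(nk^{1-1/d}+k\log n).
\end{align*}

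\emph{Labelling the blocks.} Choose a uniformly random node $j_b$ in each group $b$, and put $Q_{ab}=U_{i_aj_b}$. Let $N_1$ count the ordered pairs $i,j\le kh$ with $U_{ij}\ne Q_{z(i)z(j)}$. Compare both values with $U_{i,j_{z(j)}}$. By symmetry of $U$, the first comparison fails at most $\sum_jH(j,j_{z(j)})$ times, and this sum has mean at most $2S$ by the triangle inequality. The second fails at most $S$ times on average, since $j_b$ is uniform in its group. So $\E N_1\le3S$.

Let $N_2$ count the pairs $(a,b)$ with $a<k$ and $Q_{ab}\ne Q_{a+1,b}$. Since $n/h\le2k$ and $k\log n/h\le n$,
\[
\E N_2\le V/h\le C(k^{2-1/d}+n).
\]
By Markov's inequality, some choice of the $j_b$ has both $N_1\le9S$ and $N_2\le3V/h$.

\emph{Tiling.} Put the remaining nodes, fewer than $h$, in group $1$. Define $\tilde U_{ij}=Q_{ab}$ with $a=z(i)\wedge z(j)$ and $b=z(i)\vee z(j)$. It differs from $U$ in at most $9S+hn$ entries. Place group $a$ at $(a-1/2)/k$. For each $b$, a maximal run of indices $a\le b$ with equal $Q_{ab}$ gives a rectangle of the regular grid. The intersections of these rectangles with $\cT$ form a tiling with at most $k+N_2$ tiles, on each of which $\tilde U$ is constant. The last assertion of Lemma \ref{lem:family} completes the proof.
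\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
\emph{Upper bound.} We apply Proposition \ref{prop:oracle} conditionally on $\xi$, with $\rho=1$. The exceptional event of Lemma \ref{lem:approx} contributes at most one to $\E\|\hat\theta^\star-\theta\|^2$. Put $R=n^2k^{-1/d}+n\log n$, with $k$ and $m$ as in that lemma. Since $k^2\log n\le n^2$, we have $(m+n)\log n\le CR$.

If $M=0$, use the partition $w$ of Lemma \ref{lem:approx}. It satisfies $\|\theta-\bar\theta_w\|^2\le CR$ and $|w|+L(w)\le C(m+n)\log n$. The risk is at most $CR$, whatever the value of $s$.

If $M>0$, let $l=\lceil n^{1/(1+\alpha)}\rceil$ and consider the array
\[
\tau_{ij}=f_{\tilde U_{ij}}\big(\lceil l\xi_i\rceil/l,\ \lceil l\xi_j\rceil/l\big).
\]
It is constant on the classes of some $w\in\cW^+(m,k,s,l)$, and $\|\tau-\theta\|^2\le C(R+n^2l^{-2\alpha})$. By \eqref{eq:plus}, $|w|+L(w)\le sl^2+CR$. The risk is therefore at most $C(R+n^{2/(1+\alpha)})$. Dividing by $n^2$ gives the upper bounds, as $k\asymp n/\sqrt{\log n}$.

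\emph{The last term of \eqref{eq:smooth}.} Use the band leading to \eqref{eq:L1}, with $k=n$ and $\rho=1$. Its shape map changes value at most twice on each horizontal line, so \eqref{eq:path} holds with $B=2$ for every $d\ge1$. The normalised risk is at least $c\log n/n$.

\emph{The middle term.} For $d=1$ it is dominated by the last term. For $d>1$, use Lemma \ref{lem:cells} with $\rho=1$ and
\[
g_0=\frac n{200\sqrt{\log n}},\qquad t=\lceil g_0^{1/(2d)}\rceil,\qquad
J=\Big\lfloor\frac{g_0}{2t}\Big\rfloor,\qquad g=2Jt,\qquad\lambda=\frac1g.
\]
Its conditions hold because $n\lambda\ge200\sqrt{\log n}$. The Bayes risk is at least
\[
cJ^2\log t\asymp g_0^{2-1/d}\log n\asymp n^2\big(\sqrt{\log n}/n\big)^{1/d}.
\]
We must check that the prior is concentrated on the class. The number of selected cells having a given interval as a side is $\operatorname{Binomial}(J,1/t)$. Its mean is of order $g_0^{1-1/d}$. By Chernoff's inequality, all these numbers are at most $2J/t$, except with probability at most $ne^{-J/(3t)}=o(n^{-2})$.

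On this event, each horizontal line meets the selected cells and their mirror images in a set of measure at most $2J/(tg)=t^{-2}\le g^{-1/d}$. Hence $\gamma_u\le2g^{-1/d}$ everywhere, and $\gamma_u=0$ within each interval. Any $l$ points in increasing order then form a path of length at most $2(l\wedge g)g^{-1/d}\le2l^{1-1/d}$, so \eqref{eq:path} holds. We may restrict attention to estimators with entries in $[0,1]$, for which the exceptional event contributes $o(1)$ to the Bayes risk. This gives the middle term. Both constructions so far are constant on each of two shapes, so the case $M=0$ is complete.

\emph{The first term.} This is the usual regression bound, which we include for the uniform design. Let $l=\lceil n^{1/(1+\alpha)}\rceil$ and $h=n/l$, so that $h\to\infty$ and $h^2l^{-2\alpha}\in[1/16,1]$. Select each open square of the $l\times l$ grid lying strictly above the diagonal independently with probability $1/2$, together with its mirror image. Let $F$ be the complement of the selected squares, and put
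\[
f(p)=\tfrac12+\eta\operatorname{dist}(p,F)^\alpha,\qquad\eta=M\wedge\tfrac1{20}.
\]
Then $f\in\mathcal H(\alpha,M)\subset\cF(s,d,B,\alpha,M)$.

Fix a square. With probability at least $1/2$, each of its sides contains at most $2h$ nodes, and the middle half of each side contains at least $h/4$. Reveal $\xi$ and the other selections. On this event, the squared distance between the two remaining candidates lies between $c\eta^2$ and $4\eta^2\le\log2/64$. Lemma \ref{lem:fano} gives a risk of at least $c\eta^2$ on the square. Summing over the $\binom l2$ squares and dividing by $n^2$ gives $cn^{-2\alpha/(\alpha+1)}$.
\end{proof}

\end{document}
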